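# Sample Complexity of Polynomial-Time Dictionary Learning with Power-Law Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $M\times N$ Gaussian dictionary from $P$ noiseless samples when $M/N\to\alpha$. The coefficients are i.i.d., and a fixed fraction $\rho$ of them is non-zero, with a bounded, symmetric, unimodal density. Sakata and Kabashima suggested that $O(N)$ samples and polynomial time may suffice. We show that the tail index $\beta>2$ of the coefficients governs this question.

For $\beta<4$, a polynomial-time algorithm recovers every atom to any fixed accuracy from $O(N)$ samples, for all $\alpha$ and $\rho$. For every $\beta>2$ and $\eta>0$, $N^{\max(1,\beta/4)+\eta}$ samples allow identification to arbitrary precision in polynomial time, provided that $\rho<1$ and $\alpha$ exceeds the belief propagation threshold of compressed sensing. For $4<\beta\le8$, low-degree polynomial estimators fail with $N^{\beta/4-\eta}$ samples. The exponent $\max(1,\beta/4)$ is therefore sharp for $2<\beta\le8$, where the lower bound for $\beta>4$ is in the low-degree sense.

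## I. Introduction

Sparse signal processing requires a dictionary in which the signals of interest have few non-zero coefficients. Dictionary learning (DL) infers such a dictionary from examples. Its cost has two parts, the number of examples and the amount of computation, and one would like both to be small at once.

Sakata and Kabashima [1], and independently Krzakala, Mézard and Zdeborová [2], applied the replica method to DL with $N$ atoms in dimension $\alpha N$, of which $\rho N$ are active in each sample. They predicted that $O(N)$ samples determine the dictionary when $\alpha>\rho$. Reference [1] further suggested that belief propagation (BP) may find it from $O(N)$ samples in polynomial time when $\alpha$ exceeds a value $\alpha_{\rm M}$, the BP threshold for decoding with a known dictionary. Its model allows a general density of non-zero coefficients, but the calculation takes a Gaussian one. That calculation was later found to neglect relevant correlations [3].

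Known algorithms need more samples or sparser coefficients. The clustering and descent methods of [4]–[6] treat at most about $\sqrt N$ active atoms. Sum-of-squares methods [7] reach linear sparsity with polynomially many samples, and the spectral method of [8] reaches almost linear sparsity with about $N^4$ samples.

The closest result concerns independent component analysis (ICA) with a square mixing matrix. Auddy and Yuan [9] showed that order $N$ samples suffice statistically, and that order $N^2$ suffice in polynomial time for sources with more than eight finite moments. They also gave low-degree evidence that $N^2$ is needed in the worst case. Heavy tails have mainly been treated as an obstacle to be overcome [10].

In this study, we show that heavy tails reduce the number of samples needed for efficient learning. Suppose that a coefficient exceeds $t$ with probability of order $t^{-\beta}$, where $\beta>2$.

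- Every atom of an incoherent dictionary of bounded norm can be learned to any fixed accuracy in polynomial time. This takes $O(N)$ samples if $\beta<4$ and $N^{\beta/4+\eta}$ samples otherwise (Theorem 1). Overcomplete ICA, $\rho=1$, is included.
- For a Gaussian dictionary with $\rho<1$ and $\alpha>\alpha_{\rm M}$, identification to arbitrary precision takes polynomial time and $N^{\max(1,\beta/4)+\eta}$ samples (Theorem 2).
- For a Gaussian dictionary and $4<\beta\le8$, polynomial estimators of degree $N^{c}$ fail with $N^{\beta/4-\eta}$ samples (Theorem 3).

To our knowledge, Theorem 1 is the first polynomial-time guarantee for overcomplete DL with continuous coefficients, linear sparsity, a linear sample size and no initial estimate.

A heuristic explains the exponent. A unit vector with squared overlap $q$ with an atom detects the samples in which that atom's coefficient exceeds $q^{-1/2}$. Averaging these samples gives squared overlap about $(P/N)q^{\beta/2-1}$. The best single sample has $q\approx P^{2/\beta}/N$. Starting there, the overlap grows precisely when $P\gg N^{\beta/4}$.

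Several ingredients come from earlier work. Isolating an atom by a pair of samples is taken from [4]–[6], and iterative refinement of single atoms is studied in [11]. The logarithm of the characteristic function is a standard ICA contrast [12]. Our final stage combines the descent analysis of [6] with greedy support enlargement [13]. The lower bound adapts the cumulant method of Schramm and Wein [14] to a noiseless model, and uses rationality in the dimension in the spirit of [15].

## II. Problem setup

Let $D\in\mathbb R^{M\times N}$ have independent standard Gaussian entries, as in [2], with $M/N\to\alpha>0$. Independently, let $X\in\mathbb R^{N\times P}$ have i.i.d. entries of unit variance and law

$$P_\rho(x)=(1-\rho)\delta(x)+\rho f(x),\qquad 0<\rho\le1. \tag{1}$$

Here $f$ is a bounded even density that is non-increasing on $[0,\infty)$. The prior has *tail index* $\beta$ if

$$c_-t^{-\beta}\le \mathbb P(|X_{11}|>t)\le c_+t^{-\beta}\qquad(t\ge1) \tag{2}$$

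for positive constants $c_\pm$. An example is a rescaled Student density with $\beta$ degrees of freedom.

The learner knows the prior and observes $N^{-1/2}DX$. After rescaling by a known factor, we write the data as $Y=AX$ with $A=D/\sqrt M$. A single sample is $y=Ax$, and the columns $a_i$ of $A$ are the atoms. With probability tending to one (w.h.p.),

$$\|A\|\le C_0,\qquad \max_{i,j}|(A^{\mathsf T}A-I)_{ij}|\le N^{-1/2}\log N. \tag{3}$$

Let ${\rm mmse}(v)$ be the minimum mean squared error for estimating a variable of law (1) in Gaussian noise of variance $v$. The BP threshold of compressed sensing is

$$\alpha_{\rm M}=\sup_{v>0}\,{\rm mmse}(v)/v. \tag{4}$$

We have ${\rm mmse}(v)\le v/(1+v)$, and ${\rm mmse}(v)/v\to\rho$ as $v\to0$ [16]. Hence $\rho\le\alpha_{\rm M}<1$ when $\rho<1$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. We write $\|\cdot\|_\beta$ for the $\ell^\beta$ norm and $e_i$ for the coordinate vectors. Constants $c,C>0$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Running time counts arithmetic operations on real numbers.

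Besides standard concentration inequalities [17], we use the following two.

**(T)** (Talagrand–Bousquet [17].) Let $\xi_l$ be independent centered vectors in a normed space, with norms at most $U$. Suppose that $\sum_l\mathbb E g(\xi_l)^2\le V$ for every functional $g$ of norm one. Then, with probability at least $1-e^{-u}$,
$$\Big\|\sum_l\xi_l\Big\|\le2\,\mathbb E\Big\|\sum_l\xi_l\Big\|+C\sqrt{Vu}+CUu.$$

**(M)** (Matrix Chernoff [18].) Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $U$, with $\mu_-I\preceq\mathbb EZ\preceq\mu_+I$. Then
$$\mathbb P(\|Z\|\ge r)\le d\,(e\mu_+/r)^{r/U},\qquad \mathbb P(\lambda_{\min}(Z)\le\mu_-/2)\le d\,e^{-\mu_-/(8U)}.$$

## III. Learning from large coefficients

**Theorem 1.** *Let the prior have tail index $\beta>2$, and fix $\varepsilon,\eta>0$. There is a polynomial-time algorithm with the following property. For every $A$ satisfying (3), it returns w.h.p. $N$ unit vectors that, up to order and signs, are each within $\varepsilon$ of the corresponding atom. It uses $C_\varepsilon N$ samples if $\beta<4$, and $N^{\beta/4+\eta}$ samples if $\beta\ge4$.*

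The algorithm repeatedly averages the fresh samples that are strongly correlated with a current vector. We first record three estimates.

For $h\in\mathbb R^N$ and $q\ge1$, Bennett's inequality applied to the truncated summands gives

$$\mathbb P\big(|h\cdot x|>s,\ \max_j|h_jx_j|\le s/q\big)\le2\,(eq\|h\|^2/s^2)^q. \tag{5}$$

Together with (2), this yields the Fuk–Nagaev bound

$$\mathbb P(|h\cdot x|>s)\le C_q\big\{(\|h\|_\beta/s)^\beta+(\|h\|/s)^{2q}\big\}. \tag{6}$$

Take $q=\beta/2$ and integrate the tail. For any random variable $w\in[-1,1]$, we obtain

$$\mathbb E\big[|h\cdot x|^r|w|\big]\le C\|h\|^r(\mathbb E|w|)^{1-r/\beta},\qquad r=1,2. \tag{7}$$

Fix a small $\delta>0$ depending only on $\beta$ and $\eta$, and put
$$T_0=N^{1/\min(\beta,4)},\qquad T=N^\delta T_0.$$
The algorithm *accepts* a sample if $\|y\|^2\le N+T^2$. We call an accepted sample *tame* if $\|x\|\le2\sqrt N$, $\|x\|_\infty\le2T$ and $\|A^{\mathsf T}Ax\|_\beta\le CT$.

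**Lemma 1.** *W.o.p., a sample is either rejected or tame. Conditionally on any value of $x_i$ with $|x_i|\le T/2$, it is tame with probability at least $1-CN^{-2\delta}$.*

**Proof:** Write $x=x'+x''$, where $x'$ keeps the entries of modulus at most $T_0$. The following three bounds hold w.o.p.

1. $|\|x'\|^2-N|\le T^2/8$. The mean of $\|x'\|^2$ is $N-O(T_0^2)$ and its variance is $O(T_0^4\log N)$, so Bernstein's inequality applies.
2. $\|A^{\mathsf T}Ax'\|_\beta\le T$. The mean is $O((N\log N)^{1/\beta})$ by Rosenthal's inequality, and the norm is a convex Lipschitz function of independent variables bounded by $T_0$.
3. $|\|y\|^2-\|x\|^2|\le\|x\|^2N^{-1/2}\log^3N$. This follows from (3) and the Hanson–Wright inequality for the signs of $x$.

Under these bounds, acceptance implies $\|x''\|^2\le3T^2$, and hence tameness.

The bounds remain valid given $x_i$. Also $\mathbb E\|x''\|^2\le CT_0^2$, so $\sum_{j\ne i}(x_j'')^2\le T^2/4$ except with probability $CN^{-2\delta}$. In that case the sample is accepted. $\square$

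Let $\chi$ be the indicator of tameness. By Lemma 1, we may use it in the analysis in place of the indicator of acceptance. Let $\phi$ be the continuous odd function that vanishes on $[0,1]$, is linear on $[1,2]$, and equals one on $[2,\infty)$.

A *weight* is a function $w(x)$ with $|w|\le\chi$. It is *$\theta$-aligned* with atom $i$ at level $t$ if, for some $\sigma\in[1/2,2]$,
$$\mathbb E|w-\phi(\sigma x_i/t)|\le\theta t^{-\beta}.$$

**Lemma 2.** *Let $w$ be $\theta$-aligned at level $t$, where $\theta\le1\le t\le T_0$. Take $n\ge t^\beta\log^4N$ fresh samples $x^{(l)}$, and put*
$$z=\frac{t^{\beta-1}}n\sum_{l=1}^nw(x^{(l)})\,x^{(l)},\qquad r=\sqrt{Nt^{\beta-2}/n}.$$
*Then, for some $s\in[c,C]$, w.o.p.*
$$\|z-se_i\|\le C(\theta^{1-1/\beta}+r),\qquad \|A^{\mathsf T}Az-se_i\|_\beta\le C\Big(\theta^{1-1/\beta}+\frac{(1+r)T}{\sqrt N}\Big).$$

**Proof:** Put $s=t^{\beta-1}\mathbb E[x_i\phi(\sigma x_i/t)]$, which lies in $[c,C]$ by (2). By independence and (7), $\|\mathbb Ez-se_i\|\le C\theta^{1-1/\beta}$. By (3), $\|(A^{\mathsf T}A-I)e_i\|_\beta\le T/\sqrt N$. It remains to bound the fluctuations.

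Let $m=nt^{-\beta}$ and $\Sigma=mt(z-\mathbb Ez)$. Since $\mathbb E|w|\le Ct^{-\beta}$ and $\ell^\beta$ has type 2, tameness gives
$$\mathbb E\|\Sigma\|\le C\sqrt{mN},\qquad \mathbb E\|A^{\mathsf T}A\Sigma\|_\beta\le C\sqrt m\,T.$$
In these two norms, the summands are bounded by $C\sqrt N$ and $CT$. By (7), both weak variances are at most $Cmt^2$. Inequality (T) with $u=\log^2N$ shows that both displayed bounds hold w.o.p., with larger constants. Divide by $mt$. $\square$

The vector $Az$ is a weighted sum of samples, so the learner can compute it.

**Lemma 3.** *Suppose that $A^{\mathsf T}v=\sigma e_i+h$, where $\sigma\in[1/2,2]$, $h_i=0$, $\|h\|_\beta\le\kappa$ and $\|h\|\le R$. For $1\le t\le T_0$, the weight $\chi\,\phi(v\cdot y/t)$ is $\theta$-aligned at level $t$, with*
$$\theta=C_q\big\{\kappa^\beta+R/t+t^\beta(R/t)^{2q}+N^{-2\delta}\big\}.$$

**Proof:** We have
$$|\phi(v\cdot y/t)-\phi(\sigma x_i/t)|\le\mathbf 1\{|h\cdot x|>t/2\}+\mathbf 1\{|\sigma x_i|>t/2\}\,|h\cdot x|/t.$$
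Use (6) for the first term and independence for the second. By Lemma 1, inserting $\chi$ costs at most $Ct^{-\beta}N^{-2\delta}+CT^{-\beta}$. $\square$

**Lemma 4.** *For each small $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $\mathcal U$ be a finite set of unit vectors that contains a vector within $\varepsilon'$ of each atom. From $C_\varepsilon\log(N|\mathcal U|)$ fresh samples, one can select w.h.p. one member of $\mathcal U$ within $\varepsilon$ of $\pm a_i$ for each $i$, and no others. The time is polynomial in $N$ and $|\mathcal U|$.*

**Proof:** Choose $s_0>0$ such that $\mathbb E\cos(sx_1)>0$ on $[0,2s_0]$. Put
$$g(s)=\tfrac12+s^{-2}\log\mathbb E\cos(sx_1),\qquad g(0)=0.$$
This function is continuous. It does not vanish identically on $[0,s_0]$, because the prior is not Gaussian. Let $\lambda$ be the smallest maximizer of $|g|$ on that interval. For a unit vector $u$ and $h=A^{\mathsf T}u$,
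$$\Psi(u):=\tfrac12\mathbb E(u\cdot y)^2+\lambda^{-2}\log\mathbb E\cos(\lambda u\cdot y)=\sum_jh_j^2\,g(\lambda h_j).$$

For any fixed $\xi>0$, the coordinates with $|h_j|\le\xi$ contribute at most $C\max_{s\le\lambda\xi}|g(s)|$. The other coordinates are bounded in number, so by (3) their squares sum to at most $1+o(1)$. Hence, if $u$ is $\varepsilon$-far from every $\pm a_j$, then
$$|\Psi(u)|\le\max_{0\le s\le\lambda(1-\varepsilon^2/3)}|g(s)|+o(1).$$
This is below $|g(\lambda)|$ by a constant. If $u$ is within $\varepsilon'$ of an atom, then $\Psi(u)$ is as close to $g(\lambda)$ as desired for small $\varepsilon'$.

By (7), the variables $(u\cdot y)^2$ are uniformly integrable. Medians of means therefore estimate all the values $\Psi(u)$ to any fixed accuracy with the stated number of samples. Keep the vectors that pass this test, and choose one from each cluster up to sign. $\square$

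**Proof of Theorem 1:** Fix a small constant $\kappa$, and then a large constant $K$. Call $v$ *$R$-good* for atom $i$ if, for some $\sigma\in[2/3,4/3]$,
$$\|A^{\mathsf T}v-\sigma e_i\|_\beta\le\kappa,\qquad\|v-\sigma a_i\|\le\kappa R.$$
Put $R_0=N^{1/2-\delta}/T\le N^{1/4-2\delta}$. The algorithm keeps a list of candidates and uses a fresh batch in each round.

*Iteration.* Let $v$ be $R$-good, with $2<R\le R_0$. Apply Lemmas 3 and 2 with
$$t=KR^{1+\delta},\qquad n=K^{\beta-1}NR^{\beta-4+\beta\delta}.$$
Then $t\le T_0$, $nt^{-\beta}=N/(KR^4)\ge\log^4N$, and $r=R^{1-\delta}/\sqrt K$. For a large fixed $q$,
$$\theta^{1-1/\beta}\le C(\kappa^{\beta-1}+K^{-1/2})+o(1).$$
Since $\beta-1>1$, the vector $2^jAz$ is w.o.p. $R^{1-\delta}$-good for some integer $j$ in a fixed finite range. The algorithm keeps all these multiples.

After $O(\log\log N)$ rounds we have $R\le2$, and the list has grown by a polylogarithmic factor. For $\beta<4$, the exponent of $R$ in $n$ is negative, so the batch sizes sum to $O(N)$. For $\beta\ge4$, they sum to $N^{\beta/4+O(\delta)}$. Lemma 4, applied to the normalized candidates, then gives the result. It remains to find an $R_0$-good vector for each atom.

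*Start for $\beta\ge4$.* Put $J=N^{1/4+3\delta}$. By (2), $\mathbb P(J\le x_i\le CJ)\ge cJ^{-\beta}$. Consider $J^\beta\log^2N$ samples. By Lemma 1 and independence, w.o.p. one of them has $x_i\in[J,CJ]$, while its remaining part $x_{-i}$ satisfies $\|x_{-i}\|\le2\sqrt N$ and $\|A^{\mathsf T}Ax_{-i}\|_\beta\le CT$. For this sample, $2^jy/J$ is $R_0$-good for some bounded $j$. The algorithm tries all samples and all such $j$.

*Start for $\beta<4$.* Put $J=N^{1/\beta-\delta}$ and $t=N^{1/2+\delta}/J$. Among $N$ samples there are w.o.p. $\log^2N$ disjoint pairs with $x_i\in[J,CJ]$ in both members. Given the $i$-th row of $X$, these pairs are independent.

For one such pair, divide each sample by $J$ and by a bounded power of two, so that its coefficient of $a_i$ lies in $[2/3,4/3]$. Call the results $v_1,v_2$, and write $A^{\mathsf T}v_k=\sigma_ke_i+h_k$ with $h_{ki}=0$. By (3) and (6), $\mathbb P(J|h_{kj}|>s)\le Cs^{-\beta}$. With probability at least $0.9$, both $\sigma_k$ lie in $[1/2,2]$ and both $\|h_k\|$ are at most $CtN^{-\delta}$. Consider the weight
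$$w=\chi\,\phi(v_1\cdot y/t)\,\mathbf 1\{|v_2\cdot y|>t/8\}.$$

The event $|x_i|>t/32$ has probability $O(t^{-\beta})$. Independently of it, both $h_k\cdot x$ are $o(t)$ in probability. With Lemma 1, this event contributes $o(t^{-\beta})$ to $\mathbb E|w-\phi(\sigma_1x_i/t)|$.

On the complement, $w\ne0$ forces $\|x\|_\infty\le2T$ and $|h_k\cdot x|>t/16$ for both $k$. By (5) with large $q$, up to probability $o(t^{-\beta})$ there are then indices $j,j'$ with $|h_{1j}x_j|>ct$ and $|h_{2j'}x_{j'}|>ct$. Averaged over the pair, the cases $j\ne j'$ and $j=j'$ have probabilities at most
$$C\big(N(tJ)^{-\beta}\log N\big)^2\qquad\text{and}\qquad CNT^\beta(tJ)^{-2\beta},$$
respectively. Both are at most $Ct^{-\beta}N^{1-\beta/2+\beta\delta}=o(t^{-\beta})$.

By Markov's inequality, each pair gives an $o(1)$-aligned weight with probability at least $1/2$. So w.o.p. some pair does. Apply Lemma 2 with $n=N$. Because $\beta<4$ and $\delta$ is small, its hypotheses hold, and $r=t^{\beta/2-1}\le R_0N^{-\delta}$. A bounded dyadic multiple of $Az$ is therefore $R_0$-good. The algorithm tries all pairs and all multiples. $\square$

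Lemma 4 uses only the upper bound in (2) and non-Gaussianity. Applied to a net of the sphere, it learns the atoms from $O(N)$ samples for every $\beta>2$, in exponential time. Any obstruction at fixed accuracy for $\beta>4$ is thus computational.

## IV. Analysis

Subsections A–C prepare the passage from fixed accuracy to perfect identification. In them, the prior has tail index $\beta>2$. Subsection D prepares the lower bound.

### A. Accuracy in operator norm

Small errors in all the columns can add up along one direction. We remove such directions by averaging estimates whose weights come from disjoint groups of measurements.

**Lemma 5.** *Let $A$ be Gaussian, and fix $\omega,\eta>0$. From $N^{\max(1,\beta/4)+\eta}$ samples, one can compute in polynomial time a matrix $L\in\mathbb R^{P\times N}$ such that w.h.p. $\|XL\Pi-I\|\le\omega$ for a signed permutation matrix $\Pi$.*

**Proof:** *One estimate.* Start from Theorem 1, with $\eta/2$ in place of $\eta$. Perform $\lceil\log N\rceil$ further rounds of Lemmas 3 and 2, with $t$ a small power of $N$ and $n=Nt^\beta$. Normalize $Az$ after each round.

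If the input is within a small distance $\kappa$ of $a_i$, then $z/\|Az\|$ is within $C(\kappa^{\beta-1}+N^{-2\zeta})$ of $e_i$. Here $\zeta>0$ depends only on $\beta$ and $\eta$. The final weights therefore form a matrix $L$ with $XL\Pi=I+F$, where every column of $F$ has norm at most $N^{-\zeta}$.

*Clipping.* Divide the rows of $A$ into $2k$ equal groups. Rescale each group so that its columns have unit expected squared norm. Each group then satisfies (3) w.h.p., with norm at most $K-1$, where $K=C\sqrt k$. For $m=1,\dots,k$, compute $L_m$ as above from group $m$ and a separate set of samples. The labels of the $k$ estimates can be matched by comparing the columns of $YL_m$. We suppress $\Pi$ from now on.

Let $A'$ be group $k+m$. It is independent of $F=F_m$, and $A'(I+F)$ is observed. Let $G$ project onto the right singular vectors of $A'(I+F)$ with singular value above $K$. Then
$${\rm rank}\,G\le\|A'F\|_F^2\le K^2N^{1-2\zeta}.$$

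Write $F=F'+F''$ with $\|F'\|\le1$ and ${\rm rank}\,F''\le N^{1-2\zeta}$. By independence, w.h.p. $\|A'u\|\ge\|u\|/2$ on the range of $F''$. A unit vector $v$ with $Gv=0$ has $\|A'F''v\|\le3K$, and so $\|Fv\|\le7K$. Replace $L_m$ by $L_m(I-G)$. The new error $\tilde F_m=F(I-G)-G$ satisfies
$$\|\tilde F_m\|\le8K,\qquad\|\tilde F_m\|_F^2\le4K^2N^{1-2\zeta}.$$

*Averaging.* For the analysis, set $\tilde F_m=0$ if the $m$-th construction fails. These matrices are independent. Relabeling the atoms does not change the data, so the law of each is invariant under conjugation by signed permutations.

Let $Q_m$ and $Q_m'$ project onto the left and right singular vectors of $\tilde F_m$ with singular value above $\omega/2$. By invariance, their means are scalar matrices, and they are at most $N^{-\zeta}I$ for large $N$. By (M), w.h.p. both $\sum_mQ_m$ and $\sum_mQ_m'$ have norm at most $2/\zeta$. The Cauchy–Schwarz inequality gives
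$$\Big\|\frac1k\sum_m\tilde F_m\Big\|\le\frac\omega2+\frac{16K}{\zeta k}.$$
Since $\zeta$ does not depend on $k$, this is at most $\omega$ for a large constant $k$. Output the average of the $L_m$. $\square$

### B. Approximate supports

Assume $\rho<1$ and $\alpha>\alpha_{\rm M}$. Split the rows of $A$ into blocks $A_1,A_2$ of sizes $M_1,M_2$, where $M_1/N\to\alpha_1\in(\alpha_{\rm M},\alpha)$. Fix $\rho'$ with $\rho<\rho'<\min(\alpha_1,1)$.

An $m\times k$ standard Gaussian matrix has smallest singular value below $s(m-k+1)/(e\sqrt m)$ with probability at most $s^{m-k+1}$ [19]. A union bound over supports gives $c_0>0$ such that, for each fixed $x$, w.o.p.

$$\|A_1u\|\ge c_0\|u\|\quad\text{whenever $u$ is a multiple of $x$ plus a $\rho'N$-sparse vector.} \tag{8}$$

Apply Lemma 5 to the first block only. We obtain $B_0=YL=A\Gamma$, where $\|\Gamma-I\|\le\omega$ and $\Gamma$ is independent of $A_2$. All later steps commute with signed permutations, so we have taken $\Pi=I$.

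From now on, batches have size $n=\lceil N\log^2N\rceil$, and $S$ denotes the support of a batch's coefficient matrix. A set of matrix positions is *$\varepsilon$-sparse* if it has at most $\varepsilon N$ elements in each column and at most $\varepsilon n$ in each row.

**Lemma 6.** *Fix $\varepsilon>0$, and let $\omega$ be small enough. W.h.p., in each of $O(\log N)$ fresh batches, one can retain at least $(1-\varepsilon)n$ samples and compute a set $\hat S$ such that, on the retained samples,*
$$\hat S\triangle S\text{ is $\varepsilon$-sparse},\qquad\|x\|\le3\sqrt N,\qquad\|X\|\le2\sqrt n.$$
*The time is polynomial. Retention is decided separately for each sample, and its conditional probability given $(A,B_0)$ is w.h.p. at least $1-\varepsilon/2$.*

**Proof:** *Columns.* We use the state evolution theorem for approximate message passing [20]. With the Gaussian matrix $A_1$ and smooth Lipschitz denoisers $\psi_j$, it gives the limiting error per coordinate after step $j$ as $\alpha_1v_{j+1}$, where
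$$v_{j+1}=\alpha_1^{-1}\,\mathbb E\big(\psi_j(x_1+\sqrt{v_j}\,g)-x_1\big)^2,\qquad g\sim\mathcal N(0,1).$$
Take odd denoisers that approximate the posterior means in $L^2$. Since $\alpha_1>\alpha_{\rm M}$, a constant number of steps makes the error as small as desired.

Replacing the Onsager coefficients by their deterministic limits changes the output by $o(\sqrt N)$. Replacing $A_1$ by the known matrix $A_1\Gamma$ then changes it by $O(\omega\sqrt N)$, by the Lipschitz property.

Let $\hat x$ keep the $\rho'N$ largest entries of the output. For a small constant $\varepsilon_1\ge\omega$, retain the sample if
$$\|\hat x\|\le2\sqrt N,\qquad\|A_1x-A_1\Gamma\hat x\|\le\varepsilon_1\sqrt N.$$
For small $\omega$, this happens with probability $1-o(1)$. By (8), every retained sample has $\|\hat x-x\|\le C\varepsilon_1\sqrt N$, and hence $\|x\|\le3\sqrt N$. The bound on $\|X\|$ follows from (M).

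*Rows.* Let $\bar X$ be the Frobenius projection of $\hat X$ onto the operator norm ball of radius $2\sqrt n$. Then $\Delta=X-\bar X$ is independent of $A_2$, with $\|\Delta\|_F\le C\varepsilon_1\sqrt{Nn}$ and $\|\Delta\|\le4\sqrt n$.

Put $G=(M/M_2)A_2^{\mathsf T}A_2$. The learner knows $A_2\Gamma$ and $A_2X$, and so can compute
$$\tilde X=\bar X+\Gamma^{\mathsf T}G(X-\Gamma\bar X).$$
The difference $\tilde X-X$ equals $(G-I)\Delta$ plus a matrix of operator norm $O(\omega\sqrt n)$. Given column $i$ of $A_2$, the entries $G_{ij}$ with $j\ne i$ are independent centered Gaussians of variance $G_{ii}/M_2$. By Gaussian concentration, w.o.p. every row of $\tilde X-X$ has norm at most $C\varepsilon_1\sqrt n$.

*Combination.* By convex programming, find $W$ whose columns are within $C\varepsilon_1\sqrt N$ of those of $\hat X$, and whose rows are within $C\varepsilon_1\sqrt n$ of those of $\tilde X$. The true $X$ is feasible. Put $\hat S=\{(i,l):|W_{il}|>\sqrt{\varepsilon_1}\}$.

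A misclassified position has $|W_{il}-X_{il}|\ge\sqrt{\varepsilon_1}$ or $0<|X_{il}|\le2\sqrt{\varepsilon_1}$. W.o.p. these positions form a $C\sqrt{\varepsilon_1}$-sparse set. $\square$

### C. Dictionary errors are visible in the residual

The next lemma shows that adjusting the coefficients cannot compensate for an error in the dictionary. It holds up to the limit $\rho<\min(\alpha,1)$. In it, the coordinates of $x$ may be multiplied by fixed factors in $[1/2,2]$.

**Lemma 7.** *Let $A$ have bounded norm, with $\|Au\|\ge c_0\|u\|/2$ for all $\rho'N$-sparse $u$. There are $c_1,\varepsilon_0>0$ such that the following holds for large $N$ and every fixed matrix $E$ whose columns satisfy $|a_i\cdot E_i|\le\varepsilon_0\|E_i\|$.*

*(a) Let a vector $z$ and an event $\mathcal G$ be jointly distributed with $x$, and put $U={\rm supp}\,z\setminus{\rm supp}\,x$. Suppose that $\mathbb P(\mathcal G^c)\le\varepsilon_0$, $|U|\le\varepsilon_0N$, and $\mathbb P(i\in U)\le\varepsilon_0$ for every $i$. Then*$$\mathbb E\big[\|Ex-Az\|^2;\mathcal G\big]\ge c_1\|E\|_F^2.$$

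*(b) With probability at least $1-e^{-cn}$, a batch satisfies*
$$\|EX-AZ\|_F^2\ge c_1n\|E\|_F^2$$
*after any deletion of at most $\varepsilon_0n/2$ samples, for every $Z$ whose support outside $S$ is $\varepsilon_0/2$-sparse.*

**Proof:** (a) Normalize $\|E\|_F=1$. Set $z=0$ on $\mathcal G^c$. By (7), this event then contributes at most $C\varepsilon_0^{1-2/\beta}$ to $\nu^2:=\mathbb E\|Ex-Az\|^2$. It suffices to bound $\nu$ from below independently of $\varepsilon_0$.

Let $k$ be a large integer, and let $I$ contain each index independently with probability $1/k$. With independent uniform variables $u_i\in[0,1]$, define
$$S_j=\{i\notin I:(u_i+j/k)\bmod1<\rho\},\qquad j=1,\dots,k.$$
Then $\bigcap_jS_j=\emptyset$. Construct copies $x^{(1)},\dots,x^{(k)}$ of $x$ that share their restriction $x_I$ and have support $S_j$ outside $I$. Let $\check x^{(j)}$ be $x^{(j)}$ with its signs reversed outside $I$. To each of these $2k$ vectors, attach a copy of $z$ drawn from its conditional law.

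Let $z_j$ be the average of the two copies with index $j$, and let $U^*$ be the union of the $2k$ sets $U$. Then
$$\mathbb E\|Ex_I-Az_j\|^2\le\nu^2,\qquad{\rm supp}\,z_j\subset I\cup S_j\cup U^*.$$

On an event $\Omega$ of probability $1-o(1)$, all the sets $I\cup S_j\cup S_{j+1}\cup U^*$ have size at most $(\rho+3/k+2k\varepsilon_0)N\le\rho'N$. Hence $z_j-z_{j+1}$ has norm at most $C\nu$ in $L^2(\Omega)$. Each coordinate outside $I\cup U^*$ vanishes in some $z_j$. The part of $z_1$ outside $I\cup U^*$ therefore has norm at most $Ck^2\nu$.

Thus, in $L^2(\Omega)$, the vector $Ex_I$ lies within $Ck^2\nu$ of the span of the atoms in $I\cup U^*$. These atoms are well conditioned, so
$$\frac ck\le\mathbb E\big[\|Ex_I\|^2;\Omega\big]\le C\,\mathbb E\|(A^{\mathsf T}Ex_I)_{I\cup U^*}\|^2+Ck^4\nu^2.$$

The coordinates in $I$ contribute at most $C(k^{-2}+\varepsilon_0^2)$. Indeed, each off-diagonal entry of $A^{\mathsf T}E$ is selected with probability $k^{-2}$, and the diagonal is small by assumption. By (7), applied to each row, the coordinates in $U^*$ contribute at most $C(k\varepsilon_0)^{1-2/\beta}$. Choosing $k$ large and then $\varepsilon_0$ small gives $\nu^2\ge ck^{-5}$.

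(b) Suppose that the failure event has probability at least $e^{-\varepsilon_0^2n/2}$. Condition on it, choose a violating deletion and matrix $Z$, and pick one of the $n$ columns uniformly. By superadditivity, the law of this column has relative entropy at most $\varepsilon_0^2/2$ with respect to that of $x$. By Pinsker's inequality, the two can be coupled to agree except with probability $\varepsilon_0/2$.

Let $\mathcal G$ be the event that they agree and the column is not deleted. Take $z$ to be the corresponding column of $Z$ on $\mathcal G$, and zero elsewhere. This contradicts (a). $\square$

### D. Cumulants of a random orthonormal basis

Let $o_1,\dots,o_n$ be the columns of a Haar orthogonal $n\times n$ matrix $O$, and put $\mathcal T_k=\sum_io_i^{\otimes k}$. In this subsection $n$ denotes the dimension. Joint cumulants of tensors are taken entrywise.

**Lemma 8.** *Let $k_0,\dots,k_m$ be positive even integers with sum $K$. If $n\ge K^2$, then*
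$$\|{\rm cum}(\mathcal T_{k_0},\dots,\mathcal T_{k_m})\|\le K^{CK}n^{1-K/4}.$$

**Proof:** By orthogonal invariance, the cumulant equals $\sum_\pi w_\pi\delta_\pi$. The sum is over pairings of the $K$ indices, and $\delta_\pi$ is the corresponding product of Kronecker symbols. Since $\|\delta_\pi\|=n^{K/4}$, it suffices to show that $|w_\pi|\le K^{CK}n^{1-K/2}$.

Give the pairs of $\pi$ distinct index values. This shows that
$$w_\pi=n^{m+1-K/2}\,{\rm cum}(Z_0,\dots,Z_m),\qquad Z_j=\frac1n\sum_ip_j(\sqrt n\,o_i),$$
where the $p_j$ are monomials in the first $K/2$ coordinates.

*Fixed $K$.* The first $K/2$ rows of $\sqrt n\,O$ have the law of $(GG^{\mathsf T}/n)^{-1/2}G$ with $G$ standard Gaussian. Each $Z_j$ is therefore a function of finitely many empirical moments of the columns of $G$. This function is smooth near the expected moments, and $|Z_j|\le n^{K/2}$. By Taylor's formula, $Z_j$ is a polynomial in the centered empirical moments, up to an error $O(n^{-m})$ in $L^{m+1}$.

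By the Leonov–Shiryaev formula [21], a cumulant of $m+1$ monomials with $s$ factors in total is a sum over the partitions of the factors that connect all the monomials. A partition with $b$ blocks contributes $O(n^{b-s})$, and connectivity forces $s-b\ge m$. Hence $w_\pi=O(n^{1-K/2})$ as $n\to\infty$.

*Uniformity in $K$.* The Weingarten formula [22] states that
$$\mathbb E\prod_{s=1}^kO_{a_si_s}=\sum_{\pi,\pi'}\delta_\pi(a)\,\delta_{\pi'}(i)\,(\mathcal M^{-1})_{\pi\pi'},\qquad \mathcal M_{\pi\pi'}=n^{{\rm loops}(\pi,\pi')}.$$
Summing over the column indices multiplies each term by a power of $n$, with exponent at most the number of tensors involved. So $w_\pi$ is a rational function of $n$.

For complex $n$, the absolute row sums of $\mathcal M$ equal $|n|(|n|+2)\cdots(|n|+k-2)$. When $k\le K$ and $|n|\ge K^2$, this is at most $e^{1/4}|n|^{k/2}$. By diagonal dominance, $\mathcal M^{-1}$ exists and has absolute row sums at most $2|n|^{-k/2}$.

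The moment–cumulant formula now shows that $n^{K/2-1}w_\pi$ is analytic on $|n|\ge K^2$, with modulus at most $K^{CK}$ on the boundary. By the first part, it is bounded at infinity. The maximum principle completes the proof. $\square$

## V. Results

### A. Success: perfect identification

**Theorem 2.** *Let $D$ be Gaussian, and let the prior have tail index $\beta>2$. Assume $\rho<1$ and $\alpha>\alpha_{\rm M}$, and fix $\eta>0$. Given $N^{\max(1,\beta/4)+\eta}$ samples and any integer $b\ge1$, an algorithm running in time polynomial in $N$ and $b$ returns w.h.p. all the vectors $a_i/\|a_i\|$ to accuracy $2^{-b}$, up to order and signs. Neither the sample size nor the event of success depends on $b$.*

**Proof:** Take $B_0$ from Section IV-B, with columns $b_i^0$. For the analysis, rescale the atoms by factors $1+O(\omega)$ so that $a_i\cdot b_i^0=1$, and rescale the coefficients inversely. Then $A$ belongs to the known convex set
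$$\mathcal B=\{B:\|B-B_0\|\le C\omega,\ \ b_i\cdot b_i^0=1\text{ for all }i\}.$$
For $B\in\mathcal B$, the error $E=A-B$ satisfies $\|E\|\le C\omega$ and $|a_i\cdot E_i|\le C\omega\|E_i\|$. By (8), Lemma 7 applies.

We start from any $B\in\mathcal B$ and show that each fresh batch reduces $\|E\|_F$ by a constant factor. The constants $\kappa,k,\varepsilon,\omega$ below are chosen in this order, with $(k+2)\varepsilon\le\varepsilon_0/2$.

*Residual.* Apply Lemma 6 to the batch. For a trial coefficient matrix $W$, put
$$\Delta=X-W,\qquad R=Y-BW=EX+A\Delta-E\Delta.$$
Suppose that the support of $W$ outside $\hat S$ is $(k+1)\varepsilon$-sparse. Lemma 7(b) gives $\|EX+A\Delta\|_F\ge c\sqrt n\|E\|_F$. We also have
$$\|A\Delta\|_F\ge c\|\Delta\|_F,\qquad\|X\|\le4\sqrt n,\qquad\|E\Delta\|_F\le C\omega\|\Delta\|_F.$$
Combining these, with constants independent of $\kappa,k,\varepsilon,\omega$,

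$$c\|R\|_F\le\sqrt n\,\|E\|_F+\|\Delta\|_F\le C\|R\|_F. \tag{9}$$

*Coefficient step.* Start with $W=0$. Find the $\varepsilon$-sparse set $U$ that maximizes $\|(B^{\mathsf T}R)_U\|_F$. This is a weighted bipartite matching problem with degree bounds. Put $V=\hat S\cup{\rm supp}\,W\cup U$.

Stop if $\|(B^{\mathsf T}R)_V\|_F\le\kappa\|R\|_F$. Otherwise add $(B^{\mathsf T}R)_V/\|B\|^2$ to $W$ and repeat. Each such update multiplies $\|R\|_F^2$ by at most $1-c\kappa^2$.

After every $k$ updates, replace the part of $W$ outside $\hat S$ by its best $\varepsilon$-sparse approximation. The corresponding part of $X$ is $\varepsilon$-sparse, so this at most doubles $\|\Delta\|_F$. By (9), each cycle halves $\|R\|_F$ when $k$ is large. Again by (9), the procedure stops within $O(b+\log N)$ cycles, unless $B$ already has the required accuracy. In that case we output $B$.

At the stopping point, ${\rm supp}\,\Delta\subset V\cup(S\setminus\hat S)$. The choice of $U$ gives

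$$|\langle R,B\Delta\rangle|\le2\kappa\|R\|_F\|\Delta\|_F. \tag{10}$$

*Dictionary step.* Let $\bar W$ be the projection of $W$ onto the operator norm ball of radius $4\sqrt n$. Then $\|\bar W-W\|_F\le\|\Delta\|_F$. Since $EW=R-B\Delta-E\Delta$, (9) and (10) imply, for small $\kappa$ and $\omega$,

$$\langle R,E\bar W\rangle\ge\|R\|_F^2/2. \tag{11}$$

Replace $B$ by the Frobenius projection of $B+R\bar W^{\mathsf T}/(32n)$ onto $\mathcal B$. This is a semidefinite program, and it can be solved to the needed precision in polynomial time. By (11) and (9), the new error $E^+$ satisfies
$$\|E^+\|_F^2\le\|E\|_F^2-\frac{\|R\|_F^2}{64n}\le(1-c)\|E\|_F^2.$$

*Reusing one batch.* After $O(\log N)$ batches, $\|E\|_F\le N^{-10}$. In the next batch, (11) and (9) give $\|\Delta\|_F\le C\sqrt n\|E\|_F\le N^{-9}$ at the stopping point. Since $f$ is bounded, w.h.p. all non-zero coefficients in that batch exceed $N^{-3}$ in modulus. Thresholding $W$ therefore gives $S$ exactly.

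Continue on this batch with $\hat S=S$ and $U=\emptyset$. We now need (9) for all $E$ simultaneously. On the subspace $\{E:E_i\cdot b_i^0=0\text{ for all }i\}$, consider the quadratic form
$$E\longmapsto\sum_l\mathbf 1\{l\text{ is retained},\ \|x^{(l)}\|\le6\sqrt N\}\ {\rm dist}^2\big(Ex^{(l)},\,{\rm span}\{a_i:x_i^{(l)}\ne0\}\big).$$
Given $(A,B_0)$, its terms are independent, positive semidefinite and of norm at most $36N$. By Lemma 7(a), each has mean at least $c_1\|E\|_F^2$. By (M), the form is w.o.p. at least $c_1n\|E\|_F^2/2$ on the whole subspace.

This gives (9) uniformly in $E$. A further $O(b)$ steps reach the required accuracy without new samples. $\square$

### B. Failure: low-degree estimators

To remove the ambiguity of order and signs, we take as target the tensor
$$\Theta=\sum_ia_i^{\otimes4},\qquad\mathbb E\|\Theta\|^2=N+O(1).$$
Learning the atoms implies learning $\Theta$. Indeed, convex programming turns the output of Theorem 1 into a matrix $B$ of bounded norm with columns within $2\varepsilon$ of the signed atoms, and then $\|\sum_ib_i^{\otimes4}-\Theta\|^2\le C\varepsilon^2N$.

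Polynomials in heavy-tailed data could fail merely because their variance is infinite. To exclude this, we give the estimator extra information. For a level $\tau$, let
$$H=\{i:\max_l|X_{il}|>\tau\}.$$
We reveal $H$, the atoms in $H$, and their rows of $X$. An *informed polynomial* is a tensor-valued polynomial in $Y$ whose coefficients are arbitrary functions of this information.

**Theorem 3.** *Let $D$ be Gaussian, and let the prior (1) satisfy the upper bound in (2) for some $4<\beta\le8$. Fix $0<\eta<1$, let $P\le N^{\beta/4-\eta}$, and put $\tau=N^{1/4-\eta/16}$. There is $c>0$ such that every informed polynomial $\hat\Theta$ of degree at most $N^c$ satisfies*
$$\mathbb E\|\hat\Theta-\Theta\|^2\ge(1-o(1))\,\mathbb E\|\Theta\|^2.$$

**Proof:** *Reduction to an orthogonal dictionary.* We have $P\le\tau^8$ and $\mathbb E|H|\le CNP\tau^{-\beta}=o(N)$. Since $H$ is independent of $A$, the event $|H|>N/2$ contributes $o(N)$ to $\mathbb E\|\Theta\|^2$. The part $\Theta_H$ of $\Theta$ that comes from $H$ also has $\mathbb E\|\Theta_H\|^2=o(N)$.

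Condition on $H$, with $n=N-|H|\ge N/2$. The remaining coefficients $X'$ are i.i.d. with law $\mu$, the prior conditioned on $[-\tau,\tau]$. Write the remaining atoms as $A'O$, where $A'$ is Gaussian and $O$ is an independent Haar matrix. Reveal $A'$ as well.

Now $Y$ is a known affine function of $V=OX'$, and $\Theta=\Theta_H+(A')^{\otimes4}\mathcal T_4$. It suffices to show that the $L^2$ projection of $\mathcal T_4$ onto polynomials in $V$ of degree at most $d_0=\lfloor N^c\rfloor$ has bounded norm.

*A lower bound for polynomial norms.* Let $p$ be a univariate polynomial of degree at most $d_0$. Choose $s_0>0$ with $f(s_0)>0$. By unimodality, $\mu$ is a mixture of a point mass at zero and uniform laws on intervals $[-s,s]$.

For $s\ge s_0$, the $L^2$ Markov inequality bounds the norm of $p'$ on $[-s,s]$ by $Cd_0^2$ times that of $p$. For the other components, the Markov and Nikolskii inequalities give $\sup_{[-s_0,s_0]}|p'|\le Cd_0^3\|p\|_{L^2(\mu)}$. Thus
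$$\|p'\|_{L^2(\mu)}\le\Lambda\|p\|_{L^2(\mu)},\qquad\Lambda=Cd_0^3.$$
Apply this repeatedly to $p-\mathbb Ep$. With $\sigma=1/(2\Lambda)$, we get
$$\mathbb Ep^2\ge\sum_{d\ge0}\frac{\sigma^{2d}}{d!}\big(\mathbb Ep^{(d)}\big)^2.$$

This is an inequality between positive semidefinite quadratic forms, so it tensorizes over the entries of $X'$. Rotation by $O$ preserves the norm of each derivative tensor. Jensen's inequality over $O$ then gives, for every polynomial $p$ in $V$ of degree at most $d_0$,

$$\mathbb Ep(V)^2\ge\sum_d\frac{\sigma^{2d}}{d!}\,\|\mathbb E\nabla^dp(V)\|^2. \tag{12}$$

*Cumulants.* Define tensors $\mathcal K_d$ by the expansion
$$\frac{\mathbb E[\mathcal T_4\,e^{\langle u,V\rangle}]}{\mathbb E\,e^{\langle u,V\rangle}}=\sum_d\frac{\mathcal K_d[u^{\otimes d}]}{d!}.$$
Clearing the denominator and comparing coefficients gives
$$\mathbb E[\mathcal T_4\,p(V)]=\sum_d\frac{\mathcal K_d[\mathbb E\nabla^dp(V)]}{d!}.$$
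By (12) and the Cauchy–Schwarz inequality, the squared norm of the projection is at most

$$\sum_{d\le d_0}\frac{\|\mathcal K_d\|^2}{d!\,\sigma^{2d}}. \tag{13}$$

Let $\kappa_k$ be the cumulants of $\mu$, and let $u_l$ be the columns of $u$. Then
$$\log\mathbb E\big[e^{\langle u,V\rangle}\mid O\big]=\sum_{l=1}^P\ \sum_{k\text{ even}}\frac{\kappa_k}{k!}\,\langle\mathcal T_k,u_l^{\otimes k}\rangle.$$
The term $k=2$ is deterministic, because $\mathcal T_2=I$, and it cancels from the ratio. Expand the rest of the ratio in joint cumulants over $O$.

For given orders $k_1,\dots,k_m$, different tuples of samples $(l_1,\dots,l_m)$ give orthogonal tensors before symmetrization. Symmetrization does not increase the norm. Therefore
$$\frac{\|\mathcal K_d\|}{d!}\le\sum_{m\ge0}\ \sum_{\substack{k_1+\dots+k_m=d\\k_j\ge4\text{ even}}}\|{\rm cum}(\mathcal T_4,\mathcal T_{k_1},\dots,\mathcal T_{k_m})\|\prod_{j=1}^m\sqrt P\,|\kappa_{k_j}|.$$

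The fourth moment of $\mu$ is bounded, so $|\kappa_k|\le(Ck)^k\tau^{k-4}$. Since $\sqrt P\le\tau^4$, the product is at most $(Cd\tau)^d$. By Lemma 8, the joint cumulant has norm at most $(d+4)^{C(d+4)}n^{-d/4}$. Hence
$$\|\mathcal K_d\|\le(d+4)^{C(d+4)}N^{-\eta d/16}.$$
When $c$ is small compared with $\eta$, the series (13) is bounded by a convergent geometric series. $\square$

### C. Phase diagram

The table collects the results for Gaussian dictionaries. The column for perfect identification assumes $\rho<1$ and $\alpha>\alpha_{\rm M}$.

| Tail index | Fixed accuracy in polynomial time | Perfect identification in polynomial time | Low-degree failure |
|---|---|---|---|
| $2<\beta<4$ | $O(N)$ | $N^{1+\eta}$ | — |
| $\beta=4$ | $N^{1+\eta}$ | $N^{1+\eta}$ | — |
| $4<\beta\le8$ | $N^{\beta/4+\eta}$ | $N^{\beta/4+\eta}$ | $N^{\beta/4-\eta}$ |
| $\beta>8$ | $N^{\beta/4+\eta}$ | $N^{\beta/4+\eta}$ | $N^{2-\eta}$ |

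Order $N$ samples are always necessary: even with $X$ known, each row of $D$ is observed only on a subspace of dimension at most $P$.

The Bernoulli–Gaussian prior analyzed in [1] satisfies the upper bound in (2) with $\beta=8$. For it, low-degree estimators fail up to $N^{2-\eta}$ samples, whatever the values of $\alpha$ and $\rho$.

## VI. Summary

We examined whether a dictionary with linearly many active atoms per sample can be learned in polynomial time from a nearly minimal sample. For power-law priors of finite variance, the answer changes at tail index four. Below it, $O(N)$ samples give any fixed accuracy, and $N^{1+\eta}$ samples give perfect identification throughout the region $\alpha>\alpha_{\rm M}$ singled out in [1]. For $4<\beta\le8$, our algorithm and our low-degree lower bound meet at the exponent $\beta/4$.

Several questions remain open. We have not removed the factor $N^\eta$ from perfect identification, and our bounds do not match for $\beta>8$. Theorem 3 concerns polynomial estimators and does not exclude every polynomial-time algorithm. Finally, our algorithm uses message passing only to decode individual samples, so it does not establish the behavior of BP on the joint posterior.
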